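\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\proj}{proj}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Rank Trajectory of Inexact PDHG\\ for Random Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of the primal-dual hybrid gradient (PDHG) method on a semidefinite program is governed by the rank of its iterates. On MaxCut instances this rank is observed to explode, decay and then level off, almost regardless of how the projections are computed. We determine this trajectory for MaxCut programs with an $n\times n$ Gaussian cost matrix $W$. With primal step size $\tau$, the normalized iterate at step $t$ is asymptotically the projection of $(1-e^{-\tau t/n})W$ onto the spectrahedron. This holds simultaneously for all $t$ beyond a constant, and for every inner solver that meets a relative error criterion. The rank is therefore at least $(0.932\ldots-o(1))\,n^{2/5}(1-e^{-\tau t/n})^{-3/5}$, and this many eigenvalues carry almost all of the trace. For fixed step sizes, exact projections and a safeguard on the multipliers that does not change the solution, we prove that the same formula gives the exact rank, and we also find the objective value along the run.
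\end{abstract}

\section{Introduction}
We study the MaxCut semidefinite program (SDP) with Gaussian weights:
\begin{equation}\tag{P}\label{P}
\text{maximize }\ \ip{W}{X}\quad\text{subject to}\quad X\in n\cH,\quad \diag X=\one .
\end{equation}
Here $\cH=\{F\succeq0:\Tr F=1\}$ is the spectrahedron, and $W$ is symmetric with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. The PDHG method \cite{CP}, started at $X_0=I$ and $y_0=0$, reads
\begin{equation}\tag{PDHG}\label{pdhg}
\begin{aligned}
X_{t+1}&=\proj_{n\cH}\big(X_t+\tau W-\tau\Diag y_t\big),\\
y_{t+1}&=y_t+\sigma\big(\diag(2X_{t+1}-X_t)-\one\big).
\end{aligned}
\end{equation}
Prakhya and Wang \cite{PW} approximate the projection by a Lanczos warm start and a few Frank-Wolfe steps, stopped by a relative error criterion. The memory and the work per iteration then depend on the rank of $X_t$. In their MaxCut experiments this rank first becomes very large, then falls, and ends on a low plateau. Their two inner solvers produce nearly the same curve. Existing theory does not describe this curve: $\mathcal O(1/t)$ guarantees say nothing about rank, and identification theorems apply only to unspecified large $t$.

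We find the whole curve for \eqref{P}. Let $a_t=1-e^{-\tau t/n}$. Our results make precise the two laws
\begin{equation}\label{law}
X_t\approx n\proj_{\cH}(a_tW),\qquad
\rank X_t\approx\kappa\,n^{2/5}a_t^{-3/5},\qquad
\kappa=\frac52\Big(\frac{4}{15\pi}\Big)^{2/5}=0.932\ldots
\end{equation}
So the rank decays as $\kappa n(\tau t)^{-3/5}$ for $1\ll t\ll n/\tau$, and levels off at $\kappa n^{2/5}$ on the time scale $n/\tau$.
\begin{itemize}
\item Theorem~\ref{thm:traj} proves the first law for every inexact run that obeys the relative error criterion. It proves the second law as a lower bound on the rank, and as an upper bound after discarding $o(1)$ of the trace. No choice of inner solver avoids the rank explosion.
\item Theorem~\ref{thm:rank} proves the second law for the exact rank, and gives the objective value at each step. It assumes fixed step sizes, exact projections, and multipliers confined to a box that contains the optimal ones. Without the box, we prove the upper bound on the exact rank only for $t\le\sqrt n/\log^2n$.
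\end{itemize}
Theorem~\ref{thm:traj} allows any $\tau=o(\sqrt n)$. It shows that constant step sizes need $\Theta(n)$ iterations to reach a small fixed relative distance to the solution, and that rebalancing $\tau$ and $\sigma$ reduces this to $n^{1/2+o(1)}$.

The mechanism is as follows. Correcting the diagonal of a matrix $F\in\cH$ built from leading eigenvectors of $W$ costs $\frac12\norm F^2$ in the objective. The gradient flow of $\ip WF-\frac12\norm F^2$ on $\cH$ has the explicit solution in \eqref{law}. We show that PDHG follows this flow by testing its variational inequality against moving primal and dual certificates. The exact rank needs more, because it counts eigenvalues too small to affect the Frobenius norm. For it we show that the primal-dual oscillations die out, and that the iterates also have the velocity of the flow.

\textbf{Organization}: Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:pre} defines the inexact method and states the certificates. Section~\ref{sec:traj} proves the trajectory law and Section~\ref{sec:rank} the exact rank law. The appendices construct the certificates.

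\section{Related Works}\label{sec:rel}
\subsection{Inexact PDHG and the Rank of Its Iterates}
PDHG is a proximal point method in a suitable metric \cite{HY}. We use the type-2 errors of \cite{RC} and the relative criterion of \cite{PW}, which is of the kind introduced in \cite{SS}. Low-rank approximate projections are used in \cite{SGV,WLY}. Jiang \cite{J} proves that under strict complementarity the rank of exact PDHG iterates eventually equals that of their limit. Our results describe the run before this happens. Comparing two curves through a variational inequality is the standard uniqueness argument for gradient flows \cite{AGS}.

\subsection{Random MaxCut Programs}
Some solution of \eqref{P} has rank at most $\sqrt{2n}$ \cite{Pa}. Montanari and Sen \cite{MS} showed that the optimal value is $(2+o(1))n$, by normalizing the diagonal of a spectral projection. Hastings \cite{Ha} predicted that the solution has rank of order $n^{2/5}$, and Aspelmeier and Moore \cite{AM} explained the exponent by balancing the losses $1/r$ and $(r/n)^{2/3}$ at rank $r$. Rigorous lower bounds on the rank appear in \cite{BN}.

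The closest work is \cite{OR}. It treats optimal solutions at the scale $n^{2/5}$, and identifies the cost of the diagonal constraint through a resolvent correction and a uniform converse. All of these works concern the static problem, which is the endpoint $t=\infty$ of \eqref{law}, and we claim no novelty for that endpoint. Our primal certificate also uses a resolvent correction. We need certificates along the entire path, so we prove all the static estimates that we use.

\section{Preliminaries}\label{sec:pre}
\noindent\textbf{Notation and terminology:}\quad $\norm\cdot$ is the Euclidean or Frobenius norm. For vectors, $\ip y{y'}_n=y^\top y'/n$, with norm $\norm\cdot_n$. We write $\Delta x_t=x_{t+1}-x_t$ and
\[
d(F)=n\diag F-(\Tr F)\one .
\]
Thus $\norm{d(F)}_n\le\sqrt n\norm F$, and $\ip y{d(F)}_n=\ip{\Diag y}F$ when $y$ has mean zero. The symbols $\lesssim$ and $\asymp$ hide constants. An event holds \emph{w.h.p.} if its probability tends to one, and \emph{w.o.p.} if it fails with probability $\mathcal O(n^{-D})$ for every $D$. We write $A\prec B$ if $|A|\le B\log^Cn$ w.o.p.\ for some constant $C$.

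\subsection{Inexact PDHG}
\begin{assumption}\label{as1}
The step sizes satisfy $\tau\sigma=\frac12$ and $1\le\tau=o(\sqrt n)$. The tolerance $\rho\in[0,1)$ is fixed, and the safeguard radius satisfies $n^{-0.01}\le\Lambda\le\infty$.
\end{assumption}
Put $F_t=X_t/n$, $z_t=(F_t,y_t)$, $h=\tau/n$, $\beta=h/\sigma$ and $\mathcal Y=\{y:\one^\top y=0,\ \norm y_\infty\le\Lambda\}$. Define
\[
\cL(F,y)=\ip WF-\ip y{d(F)}_n,\qquad
\norm{(F,y)}_*^2=\norm F^2+\beta\norm y_n^2-2h\ip y{d(F)}_n .
\]
Since $\beta=2nh^2$, we have $\beta\to0$, $\norm{(F,y)}_*^2\asymp\norm F^2+\beta\norm y_n^2$ and $\norm{(F,y)}_*^2\ge\frac12\norm F^2$.

\begin{definition}[Admissible run]
A sequence with $z_0=(I/n,0)$ and $F_t\in\cH$ is \emph{admissible} if
\begin{align*}
\epsilon_t&:=\max_{F\in\cH}\ip{F_t+h(W-\Diag y_t)-F_{t+1}}{F-F_{t+1}}\le\tfrac\rho2\norm{\Delta z_t}_*^2,\\
y_{t+1}&=\proj_{\mathcal Y}\big(y_t+\sigma\,d(2F_{t+1}-F_t)\big).
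\end{align*}
\end{definition}
The number $\epsilon_t$ is the Frank-Wolfe gap of the projection subproblem. For $\rho=0$ and $\Lambda=\infty$ we recover \eqref{pdhg}. The stopping rule for projections in \cite{PW} gives $\epsilon_t\le\frac\rho4\norm{\Delta F_t}^2$, so it produces admissible runs.

\begin{lemma}[see also \cite{RC,PW}]
For every admissible run and every $z=(F,y)\in\cH\times\mathcal Y$,
\begin{equation}\label{gap}
h\big(\cL(F,y_{t+1})-\cL(F_{t+1},y)\big)\le\ip{\Delta z_t}{z-z_{t+1}}_*+\epsilon_t .
\end{equation}
The $\norm\cdot_*$-distance from $z_t$ to a saddle point of $\cL$ on $\cH\times\mathcal Y$ is nonincreasing. If $\rho=0$, then
\begin{equation}\label{firm}
\norm{\Delta z_{t+1}}_*^2+\norm{\Delta^2z_t}_*^2\le\norm{\Delta z_t}_*^2 .
\end{equation}
\end{lemma}
\begin{proof}
The two updates give
\begin{align*}
h\big(\cL(F,y_{t+1})-\cL(z_{t+1})\big)&\le\ip{\Delta F_t}{F-F_{t+1}}-h\ip{\Delta y_t}{d(F-F_{t+1})}_n+\epsilon_t,\\
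h\big(\cL(z_{t+1})-\cL(F_{t+1},y)\big)&\le\beta\ip{\Delta y_t}{y-y_{t+1}}_n-h\ip{d(\Delta F_t)}{y-y_{t+1}}_n .
\end{align*}
Their sum is \eqref{gap}. At a saddle point its left side is nonnegative, and the law of cosines gives the second claim. For \eqref{firm}, add \eqref{gap} at step $t$ with $z=z_{t+2}$ to \eqref{gap} at step $t+1$ with $z=z_{t+1}$.
\end{proof}

\subsection{The Projection Path}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $W$, and let $\mathsf N(\lambda)=\#\{j:\lambda_j>\lambda\}$. By the rigidity theorem \cite{EYY}, w.o.p.
\begin{equation}\label{rigid}
\norm W_\op\le2+n^{-0.6},\qquad
\sup_\lambda\Big|\mathsf N(\lambda)-\frac n{2\pi}\int_\lambda^\infty\sqrt{(4-x^2)_+}\,dx\Big|\le n^{0.01}.
\end{equation}
The eigenvectors are Haar distributed and independent of the eigenvalues. So for any function $f$ chosen from the eigenvalues alone, the Hanson-Wright inequality \cite{V} gives
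\begin{equation}\label{hw}
\norm{d(f(W))}_\infty\prec\norm{f(W)} .
\end{equation}
For $a\in[1/(2n),1]$, define the deterministic scales
\[
s=\Big(\frac{15\pi}{4an}\Big)^{2/5},\qquad e=as,\qquad r=\frac5{2e}=\kappa n^{2/5}a^{-3/5},\qquad \mu=\frac{1-a}a .
\]
Let $M=\proj_\cH(aW)=a(W-\theta I)_+$, where $\theta$ is the water level. Let $k=\rank M$, and let $N$ be $1/k$ times the projection onto the range of $M$. Set
\[
\dot M=\mu(M-N),\qquad \phi=\ip WM-\tfrac12\norm M^2=\theta+\big(\tfrac12+\mu\big)\norm M^2 .
\]
All these quantities depend on $a$. A subscript $t$ means $a=a_t=1-e^{-ht}$, and the subscript $\infty$ means $a=1$.

\begin{lemma}\label{lem:path}
On the event \eqref{rigid}, the following hold uniformly in $a$.
\begin{enumerate}
\item[(i)] $2-\theta\asymp s$, $k\asymp r$, $\norm M^2\asymp e$, $\norm M_\op\lesssim e$ and $\norm{\dot M}\lesssim\sqrt e/a$. As $an\to\infty$,
\[
2-\theta\sim s,\qquad k\sim r,\qquad 2-\phi\sim\tfrac{3+2a}7s,\qquad 2-\lambda_j\sim s\,(j/r)^{2/3}\quad\text{for }j\asymp r .
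\]
\item[(ii)] Along $a=1-e^{-T}$, both $M$ and $\phi$ are continuous and piecewise smooth, with $dM/dT=\dot M$ and $d\phi/dT=\norm{\dot M}^2$.
\item[(iii)] If $a'\asymp a$ and $|a'/a-1|\le\gamma$, then
\[
\norm{M(a')-M(a)}\lesssim\gamma\sqrt e,\qquad \norm{\dot M(a')-\dot M(a)}\lesssim(\sqrt\gamma+o(1))\sqrt e/a .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $1/a=\int_\theta^\infty\mathsf N(\lambda)\,d\lambda$ and $\norm M^2=2a^2\int_\theta^\infty(\lambda-\theta)\mathsf N(\lambda)\,d\lambda$. The semicircle count at $\lambda=2-x$ is of order $nx^{3/2}$ for bounded $x>0$, and is asymptotic to $\frac2{3\pi}nx^{3/2}$ as $x\to0$. Integration gives (i), with $\norm M^2\sim4e/7$.

Differentiating $\Tr M=1$ gives $d\theta/da=1/(a^2k)$, so $dM/da=(M-N)/a$. On the range of $M$ we have $W-M=\theta I+\mu M$, and $\Tr\dot M=0$. This proves (ii) and the first bound in (iii). Finally, $\theta$ changes by $\mathcal O(\gamma s)$ between $a$ and $a'$, so $k$ changes by $\mathcal O(\gamma+o(1))r$. The second bound follows from $\norm{N(a')-N(a)}^2=|1/k(a')-1/k(a)|$.
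\end{proof}

\subsection{Certificates}
The next three propositions do not involve the algorithm. They are proved in Appendix~\ref{app:cert}.

\begin{proposition}[Certificates along the path]\label{pr:cert}
W.h.p., for every $a\in[1/(2n),1]$ there are $\hat F\in\cH$ with $d(\hat F)=0$ and a mean-zero vector $\hat y$ such that, uniformly in $a$:
\begin{enumerate}
\item[(a)] $\norm{\hat F-M}=o(\sqrt e)$, $\norm{\hat F}_\op\lesssim e$ and $\ip W{\hat F}\ge\phi-o(s)$.
\item[(b)] With $Z=\min\{(\theta I-W)_+,sI\}$, defined spectrally,
\[
\hat S:=\big(\theta+\tfrac12\norm M^2\big)I+\Diag\hat y-W+\mu M\succeq Z-o(s)I .
\]
\item[(c)] $\norm{\hat y}_\infty\le n^{-0.1}$ and $\norm{\hat y}_n\lesssim\sqrt e$. If $a'\asymp a$, then $\norm{\hat y(a')-\hat y(a)}_n\lesssim\norm{M(a')-M(a)}+o(\sqrt s)$.
\end{enumerate}
\end{proposition}
Every $F\in\cH$ satisfies $\ip NF\le1/k=\ip NM$. Hence (a) and (b) give, for all $F\in\cH$ and all $y$,
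\begin{equation}\label{cert}
\cL(\hat F,y)\ge\phi-o(s),\qquad
\cL(F,\hat y)\le\phi+\ip{\dot M}{F-M}+o(s),\qquad
\ip{\hat S}{\hat F}=o(s).
\end{equation}

\begin{proposition}[Endpoint]\label{pr:end}
W.h.p.\ there is a saddle point $(F^\star,y^\star)$ of $\cL$ on $\cH\times\mathbb R^n$, with $y^\star$ of mean zero, such that
\[
\norm{F^\star-M_\infty}=o(\sqrt{s_\infty}),\qquad\norm{y^\star}_n\lesssim\sqrt{s_\infty},\qquad\norm{y^\star}_\infty\lesssim n^{-0.04}.
\]
\end{proposition}
In particular $\norm{y^\star}_\infty<\Lambda$, so the safeguard does not change the set of optimal solutions.

\begin{proposition}[Delocalization]\label{pr:deloc}
Let $H(F)^2=\sum_i(\sqrt{F_{ii}}-n^{-1/2})^2$. W.h.p., for every orthogonal projection $P$ of any rank $l\ge n^{0.3}$, the matrix $F=P/l$ satisfies
\[
H(F)^2\le2\ip{2I-W}F+4/l+4n^{-1/2}.
\]
\end{proposition}

\section{The Trajectory of Inexact PDHG}\label{sec:traj}
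We now compare an arbitrary admissible run with the certificates.

\begin{theorem}\label{thm:traj}
Let Assumption~\ref{as1} hold. For every $\eta>0$ there is a constant $t_0$ such that w.h.p.\ every admissible run satisfies, for all $t\ge t_0$,
\[
\norm{z_t-(M_t,0)}_*\le\eta\norm{M_t},\qquad
\rank F_t\ge(1-\eta)r_t,\qquad
\sum_{j\le r_t}\lambda_j(F_t)\ge1-\eta .
\]
\end{theorem}
\begin{proof}
Fix a large $T$ and a small $\gamma$, and first consider $t\le\lceil T/h\rceil$. Constants may depend on $T$ and $\rho$, but not on $\gamma$. In this range $a_t\asymp ht$ and $e_t\asymp t^{3/5}e_1$.

Choose nodes $t_1=1$ and $t_{j+1}=\lceil(1+\gamma)t_j\rceil$. Let $\bar z_t=(\bar F_t,\bar y_t)$ interpolate the certificates $(\hat F_{t_j},\hat y_{t_j})$ linearly, and put $\bar z_0=z_0$. Write $u_t=z_t-\bar z_t$ and $\zeta_t=\sqrt\gamma+t^{-1/2}$. Since $\beta\to0$, each certificate is within $o(\sqrt e)$ of $(M,0)$ in the norm $\norm\cdot_*$. Also $t_{j+1}-t_j\ge\gamma t_j$. So for large $n$, Lemma~\ref{lem:path} gives
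\begin{equation}\label{incr}
\norm{\bar z_t-\bar z_{t-1}-(h\dot M_t,0)}_*\lesssim\zeta_t\sqrt{e_t}/t .
\end{equation}
For $t=1$ this holds because each of the three terms has norm $\mathcal O(\sqrt{e_1})$.

Apply \eqref{cert} with $F=F_t$ at the two nodes around $t$, and average with the interpolation weights. By Lemma~\ref{lem:path}(iii),
\begin{equation}\label{avg}
h\big(\cL(F_t,\bar y_t)-\cL(\bar F_t,y_t)\big)\le h\ip{\dot M_t}{F_t-\bar F_t}+C\frac{\zeta_t\sqrt{e_t}}t\big(\norm{u_t}_*+\sqrt{e_t}\big).
\end{equation}
The first term on the right differs from $\ip{(h\dot M_t,0)}{u_t}_*$ by $h^2\ip{y_t-\bar y_t}{d(\dot M_t)}_n$. By \eqref{hw} this difference is $o(1)h\norm{\dot M_t}\norm{u_t}_*$, so it is absorbed by the last term. Now use \eqref{gap} at step $t-1$ with $z=\bar z_t$, together with \eqref{incr} and \eqref{avg}:
\[
\ip{u_t-u_{t-1}}{u_t}_*\le\epsilon_{t-1}+C\frac{\zeta_t\sqrt{e_t}}t\big(\norm{u_t}_*+\sqrt{e_t}\big).
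\]
The left side equals $\frac12(\norm{u_t}_*^2-\norm{u_{t-1}}_*^2+\norm{u_t-u_{t-1}}_*^2)$. Because $\rho<1$, Young's inequality and \eqref{incr} give $\epsilon_{t-1}\le\frac12\norm{u_t-u_{t-1}}_*^2+Ce_t/t^2$. Therefore
\[
\norm{u_t}_*^2-\norm{u_{t-1}}_*^2\lesssim\frac{\zeta_t\sqrt{e_t}}t\big(\norm{u_t}_*+\sqrt{e_t}\big).
\]
We have $\sum_{j\le t}\zeta_j\sqrt{e_j}/j\lesssim(\sqrt\gamma+t^{-3/10})\sqrt{e_t}$. Summing, and solving the resulting quadratic inequality for $\max_{j\le t}\norm{u_j}_*$, yields
\begin{equation}\label{ubound}
\norm{u_t}_*^2\lesssim(\sqrt\gamma+t^{-3/10})\,e_t .
\end{equation}
The same bound holds for $\norm{\bar z_t-(M_t,0)}_*^2$. This proves the first claim up to time $\lceil T/h\rceil$.

After that time, the distance to $(F^\star,y^\star)$ does not increase. This point is within $o(\sqrt{s_\infty})$ of $(M_\infty,0)$ by Proposition~\ref{pr:end}. Moreover $\norm{M_t-M_\infty}\le C_0\exp(-T)\sqrt{s_\infty}$ with an absolute constant $C_0$. Choosing $T$, then $\gamma$, and then $t_0$ proves the first claim for all $t\ge t_0$.

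By Lemma~\ref{lem:path}(i), the eigenvalues of $M_t$ with index at most $(1-\eta/2)r_t$ are at least $c\eta e_t$. So every matrix of rank below $(1-\eta)r_t$ is at distance at least $c\eta^{3/2}\sqrt{e_t}$ from $M_t$. Also, the sums of the $\lfloor r_t\rfloor$ largest eigenvalues of $F_t$ and $M_t$ differ by at most $\sqrt{r_t}\norm{F_t-M_t}$. Both remaining claims follow from the first, applied with a smaller $\eta$.
\end{proof}

\section{Application to the Exact Rank}\label{sec:rank}
\begin{assumption}\label{as2}
In addition to Assumption~\ref{as1}, $\tau$ is fixed, $\rho=0$ and $\Lambda\to0$.
\end{assumption}
In this section $o(1)$ denotes a quantity that, for every $\eta>0$, is w.h.p.\ at most $\eta$ in absolute value for all $t\ge t_0(\eta)$. For example, $s_t$ and $h/a_t$ are $o(1)$.

Let $v_t=\Delta F_t/h$. The exact projection is $F_{t+1}=(F_t+h(W-\Diag y_t-\vartheta_tI))_+$ for a scalar $\vartheta_t$. Hence
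\begin{equation}\label{slack}
S_t:=\vartheta_tI+\Diag y_t-W+v_t\succeq0,\qquad S_tF_{t+1}=0 .
\end{equation}
We have $\vartheta_t\le\lambda_{\max}(W-\Diag y_t)$, since otherwise $\Tr F_{t+1}<1$. The matrix $hS_t$ is the negative part of the matrix whose positive part is $F_{t+1}$. As $F_t\succeq0$, it follows that $\norm{S_t}_\op\le5$.

\subsection{Velocity of the Iterates}
To bound the kernel of $S_t$, we first identify $v_t$ and $y_t$.

\begin{lemma}\label{lem:vel}
Under Assumption~\ref{as2},
\[
\norm{v_t-\dot M_t}=o\big(\sqrt{s_t/a_t}\big),\qquad\norm{y_t-\hat y_t}_n=o(\sqrt{s_t}),\qquad\ip W{F_{t+1}}=\phi_t+o(s_t).
\]
\end{lemma}
\begin{proof}
The speed $w_t=\norm{\Delta z_t}_*/h$ is nonincreasing by \eqref{firm}. Put $p_t=w_t\sqrt{a_t/s_t}$ and $\hat p_t=\norm{\dot M_t}\sqrt{a_t/s_t}\lesssim1$.

\emph{Step 1: estimates in terms of $p_t$.} By Theorem~\ref{thm:traj}, the points $(\hat F_t,y_{t+1})$ and $(F_{t+1},c\hat y_t)$, for $c\in\{0,1,2\}$, are within $o(\sqrt{e_t})$ of $z_{t+1}$. Insert them in \eqref{gap} and use \eqref{cert}:
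\begin{equation}\label{sand}
\begin{gathered}
\phi_t-o(s_t)(1+p_t)\le\cL(z_{t+1})\le\cL(F_{t+1},c\hat y_t)+o(s_t)p_t,\\
\cL(F_{t+1},\hat y_t)\le\phi_t+o(s_t).
\end{gathered}
\end{equation}
In particular $\cL(z_{t+1})=\phi_t+o(s_t)(1+p_t)$. By \eqref{slack},
\[
\ip{S_t}{\hat F_t}=\cL(z_{t+1})-\ip W{\hat F_t}+h^{-1}\ip{\Delta z_t}{(\hat F_t-F_{t+1},0)}_*\le o(s_t)(1+p_t).
\]
Thus $\norm{S_t\hat F_t^{1/2}}^2\le5\ip{S_t}{\hat F_t}\le o(s_t)(1+p_t)$. Likewise $\norm{\hat S_t\hat F_t^{1/2}}^2=o(s_t)$, by Proposition~\ref{pr:cert}(b) and \eqref{cert}. With $c_t=\vartheta_t-\theta_t-\frac12\norm{M_t}^2$, we have
\begin{equation}\label{diff}
S_t-\hat S_t=c_tI+\Diag(y_t-\hat y_t)+v_t-\mu_tM_t .
\end{equation}
Multiply this by $\hat F_t^{1/2}$. Since $d(\hat F_t)=0$, the first two terms contribute a matrix of squared norm $c_t^2+\norm{y_t-\hat y_t}_n^2$. Since $\norm{\hat F_t}_\op\lesssim e_t$, the last two contribute one of squared norm $\mathcal O(s_t^2)(1+p_t)^2$. Hence
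\begin{equation}\label{yb}
\norm{y_t-\hat y_t}_n\le o(\sqrt{s_t})(1+p_t).
\end{equation}

\emph{Step 2: the speed.} Fix a small $\gamma$; constants below do not depend on it. Let $\ell=\lfloor\gamma a_t/h\rfloor$ and $u=t-\ell$. Then $u\ge(1-\gamma)t$, $a_u\ge(1-\gamma)a_t$, and $p_j\lesssim p_u$ for $u\le j\le t+1$. By \eqref{yb} and Proposition~\ref{pr:cert}(c),
\[
Y:=\max_{u\le j\le t+1}\norm{y_j-\hat y_t}_n\lesssim\sqrt{s_t}\,\big(\gamma+o(1)(1+p_u)\big).
\]
Let $E=\beta\sum_{j=u}^t\norm{\Delta y_j}_n^2$. Summation by parts gives
\[
E/\beta=\ip{y_{t+1}-\hat y_t}{\Delta y_t}_n-\ip{y_u-\hat y_t}{\Delta y_u}_n-\sum_{j=u+1}^t\ip{y_j-\hat y_t}{\Delta^2y_{j-1}}_n .
\]
By \eqref{firm}, $\sum_{j\ge u}\norm{\Delta^2z_j}_*^2\le h^2w_u^2$. Also $\beta\asymp h$, since $\tau$ is fixed. So for large $t$ and $n$,
\begin{equation}\label{Eb}
E\lesssim\sqrt{\beta\ell}\;Yhw_u\lesssim\gamma hs_t\cdot\sqrt\gamma\,(1+p_u)^2 .
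\end{equation}
Test the optimality condition for $F_{j+1}$ at $F_j$, and the one for $y_j$ at $y_{j+1}$. This gives
\begin{align*}
\norm{\Delta F_j}^2&\le h\big(\cL(z_{j+1})-\cL(z_j)\big)+h\ip{\Delta y_j}{d(F_{j+1})}_n,\\
h\ip{\Delta y_j}{d(F_{j+1})}_n&\le\beta\ip{\Delta y_{j-1}}{\Delta y_j}_n+h\ip{\Delta y_j}{d(\Delta^2F_{j-1})}_n .
\end{align*}
Sum over $u<j\le t$, and use \eqref{sand} and $h\sqrt n\le\sqrt\beta$:
\[
\sum_{j=u+1}^t\norm{\Delta F_j}^2\le h(\phi_t-\phi_u)+o(hs_t)(1+p_u)+CE+Ch^2w_u^2 .
\]
Set $K=\ell h^2s_t/a_t\asymp\gamma hs_t$. Lemma~\ref{lem:path} gives $h(\phi_t-\phi_u)\le K(\hat p_t^2+C\sqrt\gamma)$, and $h^2w_u^2=o(K)p_u^2$. Since the speed is nonincreasing,
\[
\sqrt K\,p_t\le\Big(\sum_{j=u+1}^t\norm{\Delta F_j}^2\Big)^{1/2}+\sqrt E .
\]
With \eqref{Eb}, we conclude that there is a constant $t_\gamma$ such that w.h.p.
\begin{equation}\label{rec}
p_t\le\hat p_t+C\gamma^{1/4}(1+p_u)\qquad\text{for all }t\ge t_\gamma .
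\end{equation}
For $t\le t_\gamma$, the number $p_t$ is bounded in terms of $\gamma$, because $w_t\le w_0\lesssim\sqrt{e_1}/h$ by \eqref{incr} and \eqref{ubound}. Take $C\gamma^{1/4}\le\frac12$ and iterate \eqref{rec}. Since $u\ge(1-\gamma)t$, the number of available iterations tends to infinity with $t$. So $p_t\lesssim1$ for large $t$. Using \eqref{rec} again, with $\gamma$ arbitrarily small, gives $p_t\le\hat p_t+o(1)$.

The second claim now follows from \eqref{yb}. The third follows from \eqref{sand}: use $c=0$ for the lower bound, and $\cL(F,0)=2\cL(F,\hat y_t)-\cL(F,2\hat y_t)$ with $c=2$ for the upper bound.

\emph{Step 3: the direction.} Insert $z=(\hat F_{t+\ell},y_{t+1})$ in \eqref{gap}:
\[
h^{-1}\ip{\Delta z_t}{(\hat F_{t+\ell}-F_{t+1},0)}_*\ge\phi_{t+\ell}-\phi_t-o(s_t).
\]
Divide by $h\ell\asymp\gamma a_t$. Theorem~\ref{thm:traj} and Lemma~\ref{lem:path} give
\[
h^{-1}\ip{\Delta z_t}{(\dot M_t,0)}_*\ge\norm{\dot M_t}^2-(C\sqrt\gamma+o(1))\,s_t/a_t .
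\]
As $\gamma$ is arbitrary and $p_t\le\hat p_t+o(1)$, we obtain $\norm{\Delta z_t/h-(\dot M_t,0)}_*^2=o(s_t/a_t)$.
\end{proof}

\subsection{Rank and Objective Value}
\begin{theorem}\label{thm:rank}
Let Assumption~\ref{as2} hold. For every $\eta>0$ there is a constant $t_0$ such that w.h.p., for all $t\ge t_0$, both ratios
\[
\frac{\rank X_t}{\kappa\,n^{2/5}(1-e^{-\tau t/n})^{-3/5}}
\qquad\text{and}\qquad
\frac{2-\ip W{X_t}/n}{(3+2a_t)\,s_t/7}
\]
lie in $[1-\eta,1+\eta]$.
\end{theorem}
\begin{proof}
The objective value is given by Lemmas~\ref{lem:vel} and~\ref{lem:path}(i), and the lower bound on the rank by Theorem~\ref{thm:traj}. It remains to bound the rank from above.

In \eqref{diff}, write $v_t-\mu_tM_t=(v_t-\dot M_t)-\mu_tN_t$ and take the inner product with $\hat F_t$. We have $\ip{S_t}{\hat F_t}\ge0$, and the diagonal term vanishes because $y_t-\hat y_t$ has mean zero. So \eqref{cert} and Lemma~\ref{lem:vel} give $c_t\ge\mu_t/k_t-o(s_t)$. Since $N_t\preceq I/k_t$, Proposition~\ref{pr:cert}(b) yields
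\begin{equation}\label{Slow}
S_t\succeq Z_t+\Diag(y_t-\hat y_t)+(v_t-\dot M_t)-o(s_t)I,\qquad 2-\vartheta_t\le Cs_t .
\end{equation}
Suppose that $\rank F_{t+1}\ge l:=\lceil(1+\eta)r_t\rceil$. Let $P$ project onto an $l$-dimensional subspace of its range, and put $F=P/l$. Then $\ip{S_t}F=0$ and $\norm F^2\asymp e_t$. For every mean-zero $g$, expanding $F_{ii}$ around $1/n$ gives
\begin{equation}\label{g}
|\ip{\Diag g}F|\le2\norm g_nH(F)+\norm g_\infty H(F)^2 .
\end{equation}
With $g=y_t$, the equation $\ip{S_t}F=0$ implies
\[
\ip{2I-W}F\le Cs_t+C\sqrt{s_t}\,H(F)+\Lambda H(F)^2 .
\]
Since $\Lambda\to0$, Proposition~\ref{pr:deloc} shows that $H(F)^2\lesssim s_t$. Then \eqref{g} with $g=y_t-\hat y_t$ gives $\ip{\Diag g}F=o(s_t)$, and \eqref{Slow} gives $\ip{Z_t}F=o(s_t)$.

On the other hand, by Lemma~\ref{lem:path}(i), all but $(1+\eta/2)r_t$ eigenvalues of $Z_t\succeq0$ are at least $c\eta s_t$. Hence $\ip{Z_t}F\ge c'\eta^2s_t$, a contradiction. Finally, $r_{t+1}\sim r_t$ and $s_{t+1}\sim s_t$.
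\end{proof}

\begin{corollary}
Let $\tau\ge1$ be fixed and $\tau\sigma=\frac12$. For \eqref{pdhg} without a safeguard, the conclusions of Theorem~\ref{thm:rank} hold for $t_0\le t\le\sqrt n/\log^2n$.
\end{corollary}
\begin{proof}
Consider exact runs with cost matrices $W$ and $W'$. Adding their inequalities \eqref{gap}, each tested at the other's iterate, shows that their distance grows by at most $Ch\norm{W-W'}$ per step. Thus $\norm{y_t-y_t'}\lesssim t\norm{W-W'}$. The coordinates of $y_t$ are exchangeable and sum to zero, so they have mean zero. Gaussian concentration and a union bound give $\norm{y_t}_\infty\lesssim t\sqrt{\log n/n}$ w.h.p.\ for all $t\le n$. In the stated range, the run therefore coincides with the one for $\Lambda=1/\log n$.
\end{proof}

Summing over $t$ gives the total number of eigenpairs in the iterates. For fixed $T$, every admissible run satisfies, w.h.p.,
\[
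\sum_{1\le t\le Tn/\tau}\rank X_t\ge(\kappa-o(1))\,\frac{n^{7/5}}\tau\int_0^T(1-e^{-x})^{-3/5}\,dx ,
\]
with asymptotic equality under Assumption~\ref{as2}.

\section{Conclusion}
On Gaussian MaxCut programs, all admissible runs of inexact PDHG follow one explicit curve. The step size sets the speed along this curve, while the inner solver and its relative tolerance have no effect at leading order. The curve gives the rank needed at each iteration, including the initial explosion, the decay exponent $3/5$ and the crossover to the plateau. We have not proved the upper bound on the exact rank at late times without the safeguard. Our proofs also use Gaussian weights, so they do not cover the sparse graphs tested in \cite{PW}.

\appendix
\section{Gaussian Comparison and Edge Eigenvectors}
We use two comparison theorems.
\begin{itemize}
\item \emph{Harg\'e} \cite{Hg}. If the density of $B$ is a log-concave function times the density of a centered Gaussian vector $B_0$, then $\E\Phi(B-\E B)\le\E\Phi(B_0)$ for every convex $\Phi$.
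\item \emph{Sudakov-Fernique} \cite{AT}. If two Gaussian processes have the same mean function, and the increments of the first have no larger variances than those of the second, then the first has no larger expected supremum.
\end{itemize}
The concentration inequalities below are in \cite{V}. We apply matrix Bernstein after truncating standard Gaussian coordinates at $\log n$. This changes nothing w.o.p., and changes means by $\mathcal O(n^{-D})$ for every $D$.

Let $m=\lceil n^{0.45}\rceil$, let $U$ hold the top $m$ eigenvectors of $W$ with random signs, and let $\Pi=UU^\top$. We call $(U,\lambda_1,\dots,\lambda_m)$ the \emph{edge data}. By \eqref{rigid}, $x_m:=2-\lambda_{m+1}\asymp n^{-11/30}$. Let $G$ be an independent $n\times n$ matrix with i.i.d.\ $\mathcal N(0,1/n)$ entries and columns $G_j$. For $V\in\mathbb R^{n\times n}$, define
\begin{gather*}
V_b=(I-\Pi)V,\qquad Q=V_b^\top V_b,\qquad b(V)=\ip{2I-W}{V_bV_b^\top}\ge x_m\norm{V_b}^2,\\
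\widetilde V=\Pi V+GQ^{1/2},\qquad \xi(V)=\sum_jQ_{jj}\big(\norm{G_j}^2-1\big).
\end{gather*}

\begin{lemma}\label{lem:comp}
Let $\mathcal V$ be a compact set of matrices with $\norm V=1$ and $Q$ diagonal, and let $\psi\le n$ be continuous on $\mathcal V$. Both may depend on the edge data. Suppose that w.o.p.\ $\psi(V)\le\norm{V-\widetilde V}^2-\xi(V)$ on $\mathcal V$. Then w.h.p.\ $\psi(V)\le b(V)+n^{-1/2}$ on $\mathcal V$. The same holds with $m=0$.
\end{lemma}
\begin{proof}
Condition on the edge data, and let $B$ be the restriction of $W$ to the range of $I-\Pi$. By the joint eigenvalue density of $W$, the density of $B$ is proportional to
\[
\exp\big(-\tfrac n4\Tr B^2\big)\prod_{j\le m}\det(\lambda_jI-B)\quad\text{on }\{\lambda_{\max}(B)<\lambda_m\}.
\]
This is the density of a Gaussian matrix $B_0$ times a log-concave function. By rotation invariance, the conditional mean of $B$ is a scalar matrix. Taking traces shows that the scalar is $\mathcal O(m/n)$ w.h.p. Apply Harg\'e's theorem to
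\[
\Phi(B)=\Big[\sup_{\mathcal V}\big(\psi(V)+\ip{B-2I}{V_bV_b^\top}\big)\Big]_+ .
\]
Next compare $\ip{B_0}{V_bV_b^\top}$ with $2\ip G{V_bQ^{1/2}}$. Between indices $V$ and $V'$, the increment variance of the second process exceeds that of the first by
\[
\tfrac2n\big(\norm{Q-Q'}^2+2\norm{V_b^\top V_b'-Q^{1/2}Q'^{1/2}}^2\big)\ge0 .
\]
The positive part in $\Phi$ amounts to an extra index with $V_b=0$ and $\psi=0$. Also
\[
2\ip G{V_bQ^{1/2}}-2\norm{V_b}^2=\xi(V)-\norm{V-\widetilde V}^2 .
\]
So Sudakov-Fernique bounds the expectation of $\Phi(B-\E B)$ by that of $[\sup(\psi+\xi-\norm{V-\widetilde V}^2)]_+$. This variable vanishes w.o.p.\ and is at most $n+\max_j\norm{G_j}^2$, so its unconditional mean is at most $n^{-2}$. By Markov's inequality, $\Phi(B-\E B)\le1/n$ w.h.p.
\end{proof}

Let $\bar k=\lceil\sqrt{2n}\,\rceil$ and $J=[U,G_1,\dots,G_{\bar k}]$. Let $\mathcal A$ be the space of symmetric matrices of order $m+\bar k$ whose lower right $\bar k\times\bar k$ block is diagonal. Put $q(A)=n\diag(JAJ^\top)-(\Tr A)\one$.

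\begin{lemma}\label{lem:iso}
W.o.p., every $A\in\mathcal A$ with $\norm A=1$ satisfies
\[
\norm{q(A)}_n\lesssim1,\qquad\frac1n\sum_i\min\{q(A)_i^2,\log^2n\}\ge2-o(1).
\]
\end{lemma}
\begin{proof}
Realize $U=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ has i.i.d.\ $\mathcal N(0,1/n)$ entries. The rows of $\sqrt nJ$ are then $g_i^\top\Theta$, with independent standard Gaussian $g_i$ and $\Theta=(\Gamma^\top\Gamma)^{-1/2}\oplus I$. W.o.p.\ $\norm{\Theta-I}_\op\lesssim\sqrt{m/n}$.

We first treat $q^0(A)_i=g_i^\top Ag_i-\Tr A$. The projection of $g_ig_i^\top-I$ onto $\mathcal A$ has covariance twice the identity and squared norm $\prec\dim\mathcal A=\mathcal O(n^{0.95})$. Matrix Bernstein gives the upper bound. For fixed $A$, the variable $q^0(A)_i$ has second moment $2$ and bounded fourth moment. By Hoeffding's inequality, the lower bound with error $2/\log n$ fails with probability at most $\exp(-n/\log^6n)$. A $1/n$-net of the unit sphere of $\mathcal A$ has size $\exp(\mathcal O(n^{0.95}\log n))$, and the upper bound extends the estimate from the net to the sphere.

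Finally, $q(A)-q^0(A)=q^0(A')+(\Tr A')\one$ with $A'=\Theta A\Theta-A\in\mathcal A$. Here $\norm{A'}=o(1)$ and $|\Tr A'|\le\norm{\Theta^2-I}\lesssim m/\sqrt n=o(1)$.
\end{proof}

For $a\ge a_*:=n^{-0.01}$ we have $k\lesssim n^{0.406}$. So on the event \eqref{rigid}, $M$ is a function of the edge data and $M=\Pi M\Pi$. Moreover $\norm M^2+\norm M_\op\lesssim s_\infty\asymp n^{-0.4}$. As $M$ is $3\sqrt n$-Lipschitz in $a$, our estimates that hold w.o.p.\ for each $a$ hold uniformly, by a union bound over a grid of mesh $n^{-10}$.

\begin{lemma}\label{lem:edge}
Let $a\ge a_*$, $\hat y=d(M)/2$, $D=\Diag\hat y$, $J_1=[U,G_1]$ and $M^\circ=U^\top MU\oplus0$. Then $\norm{\hat y}_\infty\prec\sqrt{s_\infty}$, and w.o.p.
\[
\norm{J_1^\top DJ_1-M^\circ}_\op+\big\|J_1^\top D^2J_1-\tfrac12\norm M^2I\big\|_\op=o(s_\infty).
\]
\end{lemma}
\begin{proof}
The first claim is \eqref{hw}. Keep only the first $m+1$ coordinates in the previous proof, and put $y^0_i=(g_i^\top M^\circ g_i-1)/2$. Conditionally on the eigenvalues, $y_i^0\prec\sqrt{s_\infty}$ and
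\[
\E\,y^0_i\,g_ig_i^\top=M^\circ,\qquad \E\,(y_i^0)^2g_ig_i^\top=\tfrac12\norm M^2I+2(M^\circ)^2 .
\]
By matrix Bernstein, both sample means deviate by $\prec\sqrt{s_\infty m/n}\asymp n^{-0.475}$. Conjugating by $\Theta=I+o(1)$ proves the claim with $y^0$ in place of $\hat y$.

Now $2(\hat y-y^0)=q^0(A')+(\Tr A')\one$, where $A'=\Theta M^\circ\Theta-M^\circ$ has norm $\mathcal O(n^{-0.475})$. The mean of $\hat y$ is zero and that of $y^0$ is $\prec\sqrt{s_\infty/n}$. Taking means gives $\Tr A'\prec n^{-0.475}$, so $\norm{\hat y-y^0}_n\prec n^{-0.475}$. The coordinatewise squares differ by no more than this. Finally, Lemma~\ref{lem:iso} with $A$ of rank one gives $\norm{J_1^\top\Diag(g)J_1}_\op\lesssim\norm g_n$ for every $g$. So we may replace $y^0$ by $\hat y$.
\end{proof}

\section{Construction of the Certificates}\label{app:cert}
\begin{proof}[Proof of Proposition~\ref{pr:cert}]
Set $\hat y=d(M)/2$ if $a\ge a_*$, and $\hat y=0$ otherwise. Let $D=\Diag\hat y$ and $\omega=1/\log n$.

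(c) Use \eqref{hw}, and Lemma~\ref{lem:iso} for $M$ and for $M(a')-M(a)$. If $a$ or $a'$ is below $a_*$, both vectors have $\norm\cdot_n$-norm $\mathcal O(\sqrt{a_*s})=o(\sqrt s)$.

(b) If $a<a_*$, then $\hat S\succeq(\theta I-W)_+-M$ and $\norm M_\op\lesssim as=o(s)$. Now let $a\ge a_*$. Let $V$ have a unit vector $v$ as its first column and zeros elsewhere. The first column of $\widetilde V$ is $\tilde v=J_1\alpha$, where $\alpha=(U^\top v,\norm{V_b})$ is a unit vector. Minimizing over each $v_i$ and using Lemma~\ref{lem:edge}, we get
\begin{align*}
(1-\omega)\norm{v-\tilde v}^2+v^\top Dv&\ge\sum_i\Big(\hat y_i-\frac{\hat y_i^2}{1-\omega+\hat y_i}\Big)\tilde v_i^2\\
&\ge v^\top Mv-\tfrac12\norm M^2-o(s_\infty).
\end{align*}
Also $\xi(V)\prec n^{-1/2}$. Apply Lemma~\ref{lem:comp}, including a maximum over $a$ in the definition of $\psi$. W.h.p., for all such $v$ and $a$,
\[
(1-\omega)b(V)+v^\top Dv\ge v^\top Mv-\tfrac12\norm M^2-o(s_\infty).
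\]
Since $\omega x_m\gg s$, the unused term satisfies $\omega b(V)\ge(2-\theta+s)\norm{V_b}^2$. Add these bounds and use $\theta I-W+(1+\mu)M=(\theta I-W)_+$:
\[
v^\top\hat Sv\ge v^\top\Pi(\theta I-W)_+\Pi v+s\norm{V_b}^2-o(s)\ge v^\top Zv-o(s).
\]

(a) Define
\begin{gather*}
R=(I-\Pi)\big((2+\omega)I-W\big)^{-1},\qquad V_1=(I-RD)M^{1/2},\\
\Omega=(2+n^{-1/2})I-W\succeq0,\qquad\chi=n\diag(V_1V_1^\top)-\one .
\end{gather*}
We claim that
\begin{equation}\label{chi}
\norm\chi_\infty=o(1),\quad\norm\chi_n=o(\sqrt s),\quad
\ip\Omega{V_1V_1^\top}\le\ip\Omega M+\tfrac12\norm M^2+o(s).
\end{equation}
For $a<a_*$ this is immediate, since $\chi=d(M)$ and $\norm\chi_\infty\prec\sqrt{as}$.

Let $a\ge a_*$. By \eqref{rigid}, $\varrho:=\Tr R/(n-m)=1+o(1)$ and $\norm R_\op\le\log n$. Given $U$ and all eigenvalues, $R$ is Haar rotated on the range of $I-\Pi$. For vectors $x,x'$ determined by these data, concentration on the sphere and polarization give
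\begin{equation}\label{isot}
x^\top Rx'-\varrho\,x^\top(I-\Pi)x'\prec n^{-1/2}\norm x\norm{x'} .
\end{equation}
By \eqref{hw} and Lemma~\ref{lem:edge},
\[
nM_{ii}=1+2\hat y_i,\quad(M^2)_{ii}\lesssim s_\infty/n,\quad\Pi_{ii}\lesssim m/n,\quad\norm{\Pi D\Pi}_\op\lesssim s_\infty .
\]
In \eqref{isot}, take $x$ to be the $i$th coordinate vector. With $x'$ the $i$th column of $DM$, we get
\[
n(RDM)_{ii}-\varrho\hat y_i\prec s_\infty+\sqrt m\,s_\infty^{3/2}\lesssim n^{-0.375}.
\]
With $x'$ ranging over the columns of $DU$, we get $n(RDMDR)_{ii}\prec s_\infty+ms_\infty^3\lesssim s_\infty$. Hence $\chi_i-2(1-\varrho)\hat y_i\prec n^{-0.375}$, which proves the first two parts of \eqref{chi}. Next, $R\Omega M=0$ and $R\Omega R\preceq R$, so $\ip\Omega{V_1V_1^\top}\le\ip\Omega M+\ip R{DMD}$. By \eqref{isot} and Lemma~\ref{lem:edge}, the last term is at most $(1+o(1))\Tr(D^2M)=\frac12\norm M^2+o(s)$. This proves \eqref{chi}.

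Rescale the rows of $V_1$ to length $n^{-1/2}$, call the result $\hat V$, and set $\hat F=\hat V\hat V^\top$. Then $\norm{\hat V-V_1}\le\norm\chi_n=o(\sqrt s)$. Since $\ip\Omega M=\mathcal O(s)$, the triangle inequality for $\norm{\Omega^{1/2}\,\cdot\,}$ gives $\ip W{\hat F}\ge\phi-o(s)$. Finally $\hat F=LML^\top$ with $\norm{L-I}_\op=o(1)$, which gives the other two assertions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:end}]
Consider $V$ with rows of length $n^{-1/2}$, with $Q$ diagonal, and with only its first $\bar k$ columns nonzero. Put $f=\norm{VV^\top}$. Dropping zero columns, $\widetilde V=JB$, where $B$ stacks $U^\top V$ on top of $Q^{1/2}$. Since $B^\top B=V^\top V$, the matrix $A=BB^\top\in\mathcal A$ has trace $1$ and norm $f$. Comparing row lengths and using Lemma~\ref{lem:iso},
\[
\norm{V-\widetilde V}^2\ge\frac1n\sum_i\big(\sqrt{1+q(A)_i}-1\big)^2\ge\frac{(1-o(1))f^2}{2(1+f\log n)} .
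\]
Here we used $(\sqrt{1+x}-1)^2\ge\min\{x^2,c^2\}/(4+4c)$ for $x\ge-1$ and $c>0$. Also $\xi(V)\prec f\sqrt{\bar k/n}$. By Lemma~\ref{lem:comp}, w.h.p.\ all such $V$ satisfy
\[
b(V)\ge\frac{(1-o(1))f^2}{2(1+f\log n)}-fn^{-0.24}-n^{-1/2}.
\]
By \cite{Pa}, some optimal solution is $nF^\star=nVV^\top$ with $V$ of this form, after a rotation of its columns. Its value $\mathrm{val}=\ip W{F^\star}$ is at least $\phi_\infty-o(s_\infty)$ by Proposition~\ref{pr:cert}(a). Thus $b(V)\lesssim s_\infty$. It follows that $f^2\lesssim s_\infty$, $b(V)\ge f^2/2-o(s_\infty)$ and $\norm{V_b}=o(1)$. Using $W\preceq\theta_\infty I+M_\infty$ on the range of $\Pi$, we obtain
\[
\mathrm{val}\le\theta_\infty+\ip{M_\infty}{F^\star}-\tfrac12f^2+o(s_\infty)=\phi_\infty-\tfrac12\norm{F^\star-M_\infty}^2+o(s_\infty).
\]
This proves the first claim.

By SDP duality there is a vector $\nu$ of mean $\mathrm{val}$ with $\Diag\nu\succeq W$ and $(\Diag\nu-W)F^\star=0$. Then $y^\star=\nu-\mathrm{val}\cdot\one$ gives a saddle point, and
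\[
\norm{y^\star}_n\le\norm{\nu-2\cdot\one}_n=\norm{(W-2I)(F^\star)^{1/2}}\lesssim\sqrt{s_\infty}.
\]
For the last claim, let $W'$ be the off-diagonal part of $W$, and let $\nu'=\nu-\diag W\ge0$. Let $T_i$ multiply the $i$th coordinate by $1+\delta$, where $\delta=n^{-0.04}$. Define $\pi_i$ as the maximum of $\ip{W'}{T_iXT_i}$ over feasible $X$ with $\norm X_\op\le n^{0.81}$. This set contains $nF^\star$ w.h.p. Testing with $nF^\star$, and using dual feasibility for the upper bound, gives
\[
\one^\top\nu'+2\delta\nu_i'\le\pi_i\le\one^\top\nu'+(2\delta+\delta^2)\nu_i' .
\]
Condition on the entries outside rows and columns $i$ and $j$. Then $\pi_i$ and $\pi_j$ have the same law. Both are $\mathcal O(n^{-0.095})$-Lipschitz in the remaining standard Gaussian variables, because $(X^2)_{ii}\le\norm X_\op$. Hence $\pi_i-\pi_j\prec n^{-0.095}$, and w.h.p.\ $\nu_i'\le(1+\delta/2)\nu_j'+n^{-0.05}$ for all $i,j$. The mean of $\nu'$ is bounded and $W_{ii}\prec n^{-1/2}$, so $\norm{y^\star}_\infty\lesssim n^{-0.04}$.
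\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:deloc}]
Take $m=0$, and let $\mathcal V$ consist of all $V$ with $V^\top V=l^{-1}I_l\oplus0$ for some $l\ge n^{0.3}$. Comparing row lengths gives
\[
\norm{V-\widetilde V}^2\ge\tfrac12H(VV^\top)^2-H(\widetilde V\widetilde V^\top)^2 .
\]
The quantity $l\,H(\widetilde V\widetilde V^\top)^2$ depends only on $l$ and $G$. It is the average of $n$ independent copies of $(\norm g-\sqrt l)^2$, with $g$ standard Gaussian in $\mathbb R^l$. These variables are uniformly subexponential and have mean at most $1$, so the average is at most $2$ w.o.p. Also $\xi(V)\prec(nl)^{-1/2}$. Apply Lemma~\ref{lem:comp} with $\psi(V)=\frac12H(VV^\top)^2-2/l-n^{-1/2}$.
\end{proof}

\end{document}
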